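\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Gp}{\mathsf{G}_{\rm pst}}
\newcommand{\Ep}{\mathsf{E}_{\rm pst}}
\newcommand{\En}{\mathsf{E}_{\rm neg}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Short Proofs for the Almost Sure Evolution of Beliefs\\ over Signed Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the theorems of Shi, Proutiere, Johansson, Baras and Johansson on random pairwise belief updates over a signed graph. The graph is connected, has at least three nodes and a negative edge, and each edge is selected with positive probability. Friends attract with strength $\alpha\in[0,1]$ and enemies repel with strength $\beta$. For $\alpha,\beta>0$, one elementary inequality and one Borel--Cantelli argument show that, almost surely, either the beliefs approach agreement or every pairwise difference is unbounded. This contains the {\it no-survivor} theorem. For $\alpha\neq1/2$, a determinant computation shows that almost every initial value diverges exponentially once $\beta$ exceeds an explicit threshold. This is the difficult half of the almost sure {\it phase transition}. Its other half, the live-or-die lemma and the zero-one law follow in a few lines each, under their original hypotheses. Finally, for bounded beliefs with $\alpha\in(0,1)\setminus\{1/2\}$ and large $\beta$, we recover the clustering and oscillation theorems under the original conditions on the graph, for every initial value that is not a consensus.
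\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that the members of a network meet in random pairs, that friends move their opinions towards each other, and that enemies move theirs apart. Shi, Proutiere, Johansson, Baras and Johansson \cite{source} analyzed this model and proved two central results about its sample paths. The {\it no-survivor theorem} says that when the network diverges, no two members keep their opinions within a bounded distance. The {\it phase transition theorem} says that a connected network of friends withstands weak repulsion but not strong repulsion, unless friends average their opinions exactly.

The original proofs construct sequences of meetings that steer the opinions to a desired configuration, and then track the random times at which these sequences occur. This paper shows that neither of the two results needs such a construction.

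\subsection{Related Work}

The positive update goes back to DeGroot \cite{degroot}, and the random selection of pairs to Boyd et al.\ \cite{boyd}. The closest work is \cite{source} itself. Its basic tool is a Triangle Lemma, proved by cases on the sign of an edge and the position of a third belief. That lemma is iterated along paths and combined with sequences of stopping times. Divergence is then obtained by bounding the growth over blocks of steps from below and applying a law of large numbers to the bounds.

Steering and block estimates are also used in \cite{cdc} for one-sided updates on directed graphs. Divergence results for other random signed models appear in \cite{flip,relflip}, and the survey \cite{survey} restates the no-survivor property and the divergence for large $\beta$. Cisneros-Velarde, Chan and Bullo \cite{boomerang} prove polarization in a related bounded model, again by steering. We know of no earlier simplification of the proofs in \cite{source}.

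The general tools used below are classical. Lemma~\ref{lem:step} is a form of L\'evy's conditional Borel--Cantelli lemma \cite{durrett}, and similar reasoning about limit sets underlies the chaos game \cite{chaos}. Bounding the growth of a random matrix product by its determinant is standard \cite{bl}, as are drift inequalities like the one in Lemma~\ref{lem:escape} \cite{mt}. We keep four ingredients of \cite{source}: the second moment estimate for small $\beta$, the zero-one argument (due to Tahbaz-Salehi and Jadbabaie \cite{tsj}), the idea of carrying a gap to a negative edge, and the separated and absorbing states of the bounded model.

\subsection{Contribution}

We reprove all six theorems of \cite{source} and its live-or-die lemma, keeping their numbering. No result of that paper is assumed. The simplification comes from three observations.

\begin{itemize}
\item {\it Compare limits superior, not trajectories.} The numbers $L_{ij}=\limsup_k|x_i(k)-x_j(k)|$ satisfy the triangle inequality, and almost surely they do not grow if one extra update is applied to each $x(k)$. For $\alpha,\beta>0$, connectivity then forces them to be all zero or all infinite. This proves the no-survivor theorem and half of the live-or-die lemma at once, with no case analysis.

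\item {\it Follow volume, not the spread of beliefs.} The determinant of an update depends only on the sign of its edge. For $\alpha\ne1/2$, divergence at large $\beta$ therefore reduces to the law of large numbers for a three-valued variable. The structure of the graph plays no role, and the threshold is explicit.

\item {\it Work inside the limit set.} For bounded beliefs, the limit points of the trajectory form a closed set that is almost surely invariant under every update. Once consensus is excluded, which we do for $\alpha\in(0,1)\setminus\{1/2\}$ and large $\beta$, the clustering and oscillation theorems follow by inspecting this set.
\end{itemize}

The propositions of \cite{source} on mean behavior, mean-square behavior and hypercubes are not revisited.

\subsection{Paper Organization}

Section 2 defines the model. Section 3 states the results for unconstrained beliefs, Section 4 those for bounded beliefs, and Section 5 concludes. The proofs are in the Appendix. The no-survivor theorem needs only Parts A and B, and the phase transition theorem only Part C.

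\subsection*{Notation and Terminology}

We write $\one$ for the all-ones vector, $\mathbf e_1,\dots,\mathbf e_n$ for the unit vectors, a prime for transposition, and $U=\one\one'/n$. For $x\in\mathbb R^n$, let
\[
J_{ij}(x)=|x_i-x_j|,\qquad \X(x)=\max_{i,j}J_{ij}(x),\qquad Q(x)=|(I-U)x|^2 .
\]
For an edge $e=\{i,j\}$ we call $J_e=J_{ij}$ the {\it gap} of $e$, and we call $\X$ the {\it spread}. Note that $\X^2/2\le Q\le n\X^2$. A {\it consensus} is a multiple of $\one$. ``Almost all initial values'' refers to Lebesgue measure. We abbreviate ``almost surely'' to a.s.\ and ``for infinitely many $k$'' to i.o.

\section{Beliefs over a Signed Network}

\subsection{The Network and the Pair Selection}

Let $\mathsf G=(\mathsf V,\mathsf E)$ be an undirected graph on $\mathsf V=\{1,\dots,n\}$, $n\ge3$. Its edges are divided into positive edges $\Ep$ and negative edges $\En$, and $\Gp=(\mathsf V,\Ep)$. At each time $k=0,1,\dots$, independently of the past, edge $e$ is selected with probability $\mu_e$. With the remaining probability $1-\sum_e\mu_e$, nothing happens. The following holds throughout.

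\begin{assumption}
$\mathsf G$ is connected, $\En\neq\emptyset$, and $\mu_e>0$ for every $e\in\mathsf E$.
\end{assumption}

This is the setting of \cite{source}, where $\mu_{\{i,j\}}=(p_{ij}+p_{ji})/n$ and its positivity is used through the constant $p_*$. Put $q_+=\sum_{e\in\Ep}\mu_e$ and $q_-=\sum_{e\in\En}\mu_e$. Define the weighted Laplacians by
\[
x'L_{\rm pst}x=\sum_{e\in\Ep}\mu_eJ_e(x)^2,\qquad x'L_{\rm neg}x=\sum_{e\in\En}\mu_eJ_e(x)^2 .
\]
Let $\lambda_2$ be the second smallest eigenvalue of $L_{\rm pst}$, and $\lambda_{\max}$ the largest eigenvalue of $L_{\rm neg}$. If $\Gp$ is connected, then $\lambda_2>0$.

\subsection{Attraction and Repulsion}

Fix $\alpha\in[0,1]$ and $\beta\ge0$. Let $\theta_e=\alpha$ on positive edges and $\theta_e=-\beta$ on negative edges. On an edge $e=\{u,w\}$, node $u$ {\it reacts} to $w$ by replacing $x_u$ with $x_u-\theta_e(x_u-x_w)$.

In the {\it symmetric model}, both ends of the selected edge react simultaneously. The belief vector is then multiplied by
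\[
W_e=I-\theta_e(\mathbf e_u-\mathbf e_w)(\mathbf e_u-\mathbf e_w)'.
\]
Expanding gives
\begin{equation}\label{eq:basic}
J_e(W_ex)=|1-2\theta_e|\,J_e(x),\qquad Q(W_ex)=Q(x)-2\theta_e(1-\theta_e)J_e(x)^2 .
\end{equation}

In the {\it bounded model}, beliefs lie in $[-A,A]$ for some $A>0$. When $\{u,w\}$ is selected, either $u$ alone reacts, or $w$ alone, or both. This choice is independent of the past, and each option has a fixed positive probability. A new value outside $[-A,A]$ is clipped to the nearer endpoint.

In either model $x(k+1)=T_kx(k)$, where $x(0)=x^0$ is deterministic and the $T_k$ are i.i.d.\ with values in a finite set of continuous maps. We call the one-sided and two-sided updates of the model its {\it moves}. Each move has probability at least some $p\in(0,1)$ that does not depend on $\beta$.

\section{Almost Sure Convergence and Divergence}

This section concerns the symmetric model.

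\begin{definition}
A trajectory {\em converges} if $\X(x(k))\to0$, and {\em diverges} if $\limsup_k\X(x(k))=\infty$. Let $\mathscr C$ be the event that the selected edges make every initial value converge, and $\mathscr D$ the event that they make some initial value diverge.
\end{definition}

\subsection{The No-Survivor Theorem}

\begin{theorem}[No-Survivor]\label{thm:ns}
Let $\alpha\in(0,1]$ and $\beta>0$. For every $x^0$, almost surely either the trajectory converges, or
\[
\limsup_{k\to\infty}|x_i(k)-x_j(k)|=\infty\quad\text{for all } i\ne j .
\]
In particular, if the trajectory diverges a.s., then the second alternative holds a.s.
\end{theorem}

\begin{remark}
The last sentence is Theorem 1 of \cite{source}, where no range of parameters is displayed. Nothing is lost by our restrictions. For $\beta=0$ the spread never increases, so there is no divergence. For $\alpha=0$ the statement is false: on the path $1,2,3,4$ with $\{1,2\}$ as its only negative edge and $x_1^0\ne x_2^0$, the trajectory diverges a.s.\ while nodes $3$ and $4$ never move.
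\end{remark}

\subsection{Live-or-Die and the Zero-One Law}

The first alternative of Theorem~\ref{thm:ns} has a counterpart for the limit inferior.

\begin{lemma}[Live-or-Die]\label{lem:lod}
Let $\alpha\in(0,1)$ and $\beta>0$, and let $\Gp$ be connected. For every $x^0$, almost surely both $\limsup_k\X(x(k))$ and $\liminf_k\X(x(k))$ belong to $\{0,\infty\}$.
\end{lemma}

\begin{theorem}[Zero-One Law]\label{thm:01}
Let $\alpha\in[0,1]$ and $\beta>0$. One of the events $\mathscr C$ and $\mathscr D$ has probability one, and the other has probability zero.
\end{theorem}

\subsection{Phase Transition}

\begin{theorem}[Phase Transition]\label{thm:pt}
\leavevmode
\begin{itemize}
\item[(i)] Let $\Gp$ be connected and $\alpha\in(0,1)$. If $\beta(1+\beta)<\alpha(1-\alpha)\lambda_2/\lambda_{\max}$, then $\Pp(\mathscr C)=1$.
\item[(ii)] Let $\alpha\in[0,1]\setminus\{1/2\}$ and
$\beta>\beta^\sharp:=\frac12\big(|1-2\alpha|^{-q_+/q_-}-1\big)$.
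Then for almost all $x^0$, almost surely,
\[
\liminf_{k\to\infty}\frac{\log\X(x(k))}{k}\ \ge\ g:=\frac{q_+\log|1-2\alpha|+q_-\log(1+2\beta)}{n-1}\ >\ 0 .
\]
In particular, $\X(x(k))\to\infty$.
\end{itemize}
\end{theorem}

For connected $\Gp$ and $\alpha\in(0,1)\setminus\{1/2\}$, both thresholds for $\beta$ are positive and finite, which is Theorem 3 of \cite{source}. The value $\beta^\sharp$ is the point at which the updates begin to expand volume on average.

\begin{remark}
A consensus never diverges, so some initial values must be excluded in (ii). If $\alpha\in(0,1)\setminus\{1/2\}$ and $\beta$ exceeds a possibly larger threshold, then $\X(x(k))\to\infty$ a.s.\ from every other initial value. This is a by-product of Lemma~\ref{lem:escape}.
\end{remark}

\section{Bounded Beliefs and Structural Balance}

This section concerns the bounded model. In all three theorems, $\alpha\in(0,1)\setminus\{1/2\}$, and $\beta_0$ is the finite constant of Lemma~\ref{lem:escape}, which does not depend on $x^0$.

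\subsection{Clustering on Balanced Graphs}

\begin{definition}
$\mathsf G$ is {\em weakly balanced} if $\mathsf V$ splits into two or more nonempty groups so that the positive edges are exactly the edges inside groups. It is {\em strongly balanced} if this holds with two groups.
\end{definition}

\begin{theorem}\label{thm:strong}
Let $\mathsf G$ be strongly balanced, with groups $\mathsf V_1,\mathsf V_2$ that induce connected subgraphs. Let $\beta>\beta_0$ and $\X(x^0)>0$. Almost surely, the beliefs in one group all tend to $A$, and those in the other group all tend to $-A$.
\end{theorem}

\begin{theorem}\label{thm:weak}
Let $\mathsf G$ be complete and weakly balanced. Let $\beta>\beta_0$ and $\X(x^0)>0$. Almost surely, $x(k)$ is eventually equal to a vector in $\{-A,A\}^n$ that is constant on each group.
\end{theorem}

\subsection{Oscillation without Balance}

\begin{theorem}\label{thm:osc}
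Let $\Gp$ be connected. Let $\beta>\beta_0$ and $\X(x^0)>0$. Almost surely, $\liminf_kx_i(k)=-A$ and $\limsup_kx_i(k)=A$ for every node $i$.
\end{theorem}

\section{Conclusions}

The no-survivor theorem expresses the fact that a connected graph transmits both finiteness and vanishing of the numbers $L_{ij}$. Divergence under strong repulsion, for $\alpha\neq1/2$, expresses the growth of a determinant. We do not claim that either threshold in Theorem~\ref{thm:pt} is sharp, and the question raised in \cite{source} of closing the gap between them is not settled here.

\section*{Appendix: Proofs of Statements}

\subsection*{A. The Extra-Move Lemma}

\begin{lemma}\label{lem:step}
In either model, fix $x^0$ and a finite composition $T$ of moves.
\begin{itemize}
\item[(i)] For each Borel set $B$, almost surely: if $Tx(k)\in B$ i.o., then $x(k)\in B$ i.o.
\item[(ii)] For each real Borel function $f$, almost surely $\limsup_kf(Tx(k))\le\limsup_kf(x(k))$.
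\end{itemize}
\end{lemma}

\noindent{\it Proof.} Let $T$ be a single move. Fix $N$, and consider the times $k\ge N$ with $Tx(k)\in B$. Whether $k$ is such a time is decided before $T_k$ is drawn. Hence the probability that there are at least $r$ such times, and that $T_k\ne T$ at the first $r$ of them, is at most $(1-p)^r$. So, almost surely, if there are infinitely many such times, then one of them has $T_k=T$ and thus $x(k+1)\in B$. Since $N$ is arbitrary, (i) holds for single moves. For $T=S_2\circ S_1$, apply (i) to $S_1$ and $S_2^{-1}(B)$, and then to $S_2$ and $B$. This gives (i) by induction. For (ii), apply (i) to the sets $\{f>t\}$ with $t$ rational. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{thm:ns}}

Let $e=\{u,w\}$ be an edge and $v$ a third node. The move $W_e$ changes $x_u-x_v$ by exactly $-\theta_e(x_u-x_w)$. Therefore
\begin{equation}\label{eq:three}
|\theta_e|\,J_{uw}(x)\ \le\ J_{uv}(x)+J_{uv}(W_ex).
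\end{equation}
Put $L_{ij}=\limsup_kJ_{ij}(x(k))\in[0,\infty]$. These numbers satisfy the triangle inequality. By Lemma~\ref{lem:step}(ii), almost surely $\limsup_kJ_{ij}(W_ex(k))\le L_{ij}$ for all $i,j,e$. Fix such an outcome. Then \eqref{eq:three} and \eqref{eq:basic} give
\begin{align}
|\theta_e|\,L_{uw}&\le 2L_{uv} &&\text{for } e=\{u,w\}\in\mathsf E,\ v\notin e,\label{eq:L1}\\
(1+2\beta)L_{uw}&\le L_{uw} &&\text{for } \{u,w\}\in\En.\label{eq:L2}
\end{align}

Suppose that $L_{ij}<\infty$ for some $i\neq j$. The set $S=\{v:L_{iv}<\infty\}$ has at least two elements. If $S\ne\mathsf V$, choose an edge $\{u,w\}$ with $u\in S$ and $w\notin S$, and a node $v\in S\setminus\{u\}$. Then $L_{uv}<\infty$. Since every $\theta_e$ is nonzero, \eqref{eq:L1} gives $L_{uw}<\infty$, so $w\in S$, a contradiction. Hence $S=\mathsf V$, and all the numbers $L_{uv}$ are finite.

Now \eqref{eq:L2} shows that $L_{ij}=0$ for a negative edge $\{i,j\}$. The previous paragraph, with ``$=0$'' in place of ``$<\infty$'', shows that all the numbers $L_{uv}$ vanish. Thus the trajectory converges. \hfill$\square$

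\subsection*{C. Proof of Theorem \ref{thm:pt}}

Write $M_k=T_{k-1}\cdots T_0$, so that $x(k)=M_kx^0$. Since $\X$ is a seminorm,
\begin{equation}\label{eq:basis}
\X(M_kx)\le\sum_i|x_i|\,\X(M_k\mathbf e_i).
\end{equation}

\noindent{\it (i).} We have $x'L_{\rm pst}x\ge\lambda_2Q(x)$ and $x'L_{\rm neg}x\le\lambda_{\max}Q(x)$. Averaging \eqref{eq:basic} over the selected edge gives
\[
\Ee\, Q(x(k+1))\le\gamma\,\Ee\, Q(x(k)),\qquad
\gamma=1-2\alpha(1-\alpha)\lambda_2+2\beta(1+\beta)\lambda_{\max}<1 .
\]
Hence $\Ee\sum_kQ(x(k))<\infty$, and so $Q(x(k))\to0$ a.s. Apply this to $x^0=\mathbf e_1,\dots,\mathbf e_n$ and use \eqref{eq:basis}.

\medskip
\noindent{\it (ii).} The condition $\beta>\beta^\sharp$ says exactly that $g>0$. Each $W_e$ fixes $\one$ and preserves $H=\one^\perp$. On $H$, its eigenvalues are $1-2\theta_e$, once, and otherwise $1$. By the strong law of large numbers,
\[
\tfrac1k\log\big|\det(M_k|_H)\big|\to(n-1)g\quad\text{a.s.}
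\]
The largest singular value $\sigma_k$ of $M_k|_H$ is at least $|\det(M_k|_H)|^{1/(n-1)}$. Hence $\liminf_k\frac1k\log\sigma_k\ge g$ a.s. Let $\xi_k\in H$ be a corresponding unit right singular vector, chosen as a function of the finitely-valued matrix $M_k$. For every $x\in\mathbb R^n$,
\[
\sqrt n\,\X(M_kx)\ \ge\ |M_k(I-U)x|\ \ge\ \sigma_k\,|\xi_k'x| .
\]
Now draw $x$ from the standard Gaussian law, independently of the edges. Then $\xi_k'x$ is standard normal, so $\Pp(|\xi_k'x|<k^{-2})\le k^{-2}$. By the first Borel--Cantelli lemma, almost surely $\sqrt n\,\X(M_kx)\ge\sigma_k/k^2$ for all large $k$. By Fubini's theorem, the same holds a.s.\ for almost every fixed $x$. \hfill$\square$

\subsection*{D. Proof of Lemma \ref{lem:lod}}

The claim about the limit superior is contained in Theorem~\ref{thm:ns}. For the other claim, note that $\sum_{e\in\Ep}\mu_eJ_e(x)^2\ge\lambda_2Q(x)$ and $q_+\le1$. So for each $x$, some positive edge has $J_e(x)^2\ge\lambda_2Q(x)$. By \eqref{eq:basic},
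\[
\min_{e\in\Ep}Q(W_ex)\le rQ(x),\qquad r=1-2\alpha(1-\alpha)\lambda_2<1 .
\]
Let $\ell=\liminf_kQ(x(k))$. Lemma~\ref{lem:step}(ii) with $f=-Q$ gives, almost surely,
\[
\ell\le\min_{e\in\Ep}\liminf_kQ(W_ex(k))=\liminf_k\min_{e\in\Ep}Q(W_ex(k)).
\]
If $\ell$ is finite, then $\ell\le r\ell$, and so $\ell=0$. \hfill$\square$

\subsection*{E. Proof of Theorem \ref{thm:01}}

By \eqref{eq:basis}, $\mathscr C$ occurs exactly when all the trajectories from $\mathbf e_1,\dots,\mathbf e_n$ converge, and $\mathscr D$ exactly when one of them diverges. The two events are disjoint. For $\alpha=0$ we have $\beta^\sharp=0$, and Theorem~\ref{thm:pt}(ii) gives $\Pp(\mathscr D)=1$. For $\alpha>0$, Theorem~\ref{thm:ns} gives $\Pp(\mathscr C)+\Pp(\mathscr D)=1$.

It remains to show that $\mathscr C$ is trivial, for which we follow \cite{tsj,source}. Let $\mathscr C_s$ be the event $\mathscr C$ for the shifted sequence $T_s,T_{s+1},\dots$. Then $\mathscr C_s\subseteq\mathscr C$ and $\Pp(\mathscr C_s)=\Pp(\mathscr C)$, so the two events differ by a null set. Thus $\mathscr C$ is independent of $(T_0,\dots,T_{s-1})$ for every $s$, and hence of itself. \hfill$\square$

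\subsection*{F. The Escape Lemma}

The bounded model is not linear, so the determinant cannot be used to exclude consensus. We use a negative moment of the spread instead.

\begin{lemma}\label{lem:escape}
Let $\alpha\in(0,1)\setminus\{1/2\}$, and put $m=|\mathsf E|$ and $c=(\alpha/2)^m/n$. In either model:
\begin{itemize}
\item[(i)] From any state $x$, some sequence of at most $m-1$ two-sided positive moves produces a negative edge with gap at least $c\,\X(x)$.
\item[(ii)] There is $\beta_0\in(0,\infty)$ such that, whenever $\beta>\beta_0$ and $\X(x^0)>0$, almost surely $\limsup_k\X(x(k))>0$. In the symmetric model, moreover, $\X(x(k))\to\infty$ a.s.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} {\it (i).} On a path from a smallest belief to a largest one, some edge $e_0$ has gap at least $\X(x)/n$. Take a shortest sequence of edges $e_0,\dots,e_r$ in which consecutive edges share a node and $e_r$ is negative. Then $r\le m-1$, and $e_0,\dots,e_{r-1}$ are positive. Positive moves are never clipped. By \eqref{eq:three}, for any state $y$ and any $j<r$, one of the states $y$ and $W_{e_j}y$ has a gap on $e_{j+1}$ of at least $(\alpha/2)J_{e_j}(y)$. Apply this for $j=0,\dots,r-1$.

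\medskip
\noindent{\it (ii).} Set $A=\infty$ in the symmetric model. A two-sided move on a negative edge takes its gap $J$ to at least $\min\{(1+\beta)J,2A\}$: either both ends are clipped, or one end moves outwards by $\beta J$ and the other does not move inwards. Follow the moves of (i) by repetitions of this move. We obtain, for each $x$, a sequence of exactly $m$ moves that ends with spread at least $\min\{c\beta\,\X(x),2A\}$. This sequence has probability at least $p^m$.

Next, there is $\kappa\in(0,1]$, independent of $\beta$, with $\X(Tx)\ge\kappa\X(x)$ for every move $T$. Indeed, a negative move neither lowers a largest belief nor raises a smallest one. A positive move is a linear map that fixes $\one$ and has determinant $1-\alpha$ or $1-2\alpha$. It is therefore invertible on $\mathbb R^n/\mathbb R\one$, where $\X$ is a norm.

For $s>0$ put $Y_t=\X(x(tm))^{-s}$. Condition on $x(tm)$, and distinguish whether or not the above sequence is drawn next. This gives
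\[
\Ee\, Y_{t+1}\le\rho\,\Ee\, Y_t+(2A)^{-s},\qquad \rho=(c\beta)^{-s}+(1-p^m)\kappa^{-ms}.
\]
Fix $s$ so small that the second term of $\rho$ is less than $1$. Then choose $\beta_0$ so that $\rho<1$ for all $\beta>\beta_0$. For such $\beta$ we have $\sup_t\Ee\, Y_t<\infty$. Fatou's lemma gives $\liminf_tY_t<\infty$ a.s., which is the first claim.

If $A=\infty$, then $\Ee\sum_tY_t<\infty$, so $\X(x(tm))\to\infty$ a.s. The second claim follows because $\X(x(tm+j))\ge\kappa^m\X(x(tm))$ for $0\le j<m$. \hfill$\square$

\subsection*{G. Proofs of Theorems \ref{thm:strong}, \ref{thm:weak} and \ref{thm:osc}}

Let $\Omega\subseteq[-A,A]^n$ be the closed set of limit points of $(x(k))$. Almost surely, $T\Omega\subseteq\Omega$ for every move $T$. To see this, apply Lemma~\ref{lem:step}(i) to all moves and all open balls $B$ with rational center and radius. If $z\in\Omega$ and $Tz\in B$, then $Tx(k)\in B$ i.o.\ by continuity, and so $x(k)\in B$ i.o.

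Consequently, two operations take points $z\in\Omega$ to points of $\Omega$.
\begin{itemize}
\item {\it Copy.} Give the value $z_u$ to every node in the component of $u$ in $\Gp$. Indeed, when $i$ alone reacts repeatedly to a friend $j$, each step multiplies $z_i-z_j$ by $1-\alpha$. In the limit, $z_i$ is replaced by $z_j$. Do this along a spanning tree of the component, rooted at $u$.
\item {\it Flee.} For a negative edge $\{i,j\}$, replace $z_i$ by $A$ if $z_i>z_j$, and by $-A$ if $z_i<z_j$. Indeed, when $i$ alone reacts repeatedly to $j$, each step multiplies $z_i-z_j$ by $1+\beta$ until $z_i$ is clipped.
\end{itemize}
By Lemma~\ref{lem:escape}(ii) and compactness, $\Omega$ a.s.\ contains a point with positive spread. By Lemma~\ref{lem:escape}(i), it then contains a point at which some negative edge has a nonzero gap. Letting the two ends flee in turn, we find
\[
z\in\Omega\quad\text{and}\quad\{u,w\}\in\En\quad\text{with}\quad z_u=A,\quad z_w=-A .
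\]

\noindent{\it Proof of Theorem \ref{thm:strong}.} The components of $\Gp$ are $\mathsf V_1$ and $\mathsf V_2$. Say that $u\in\mathsf V_1$ and $w\in\mathsf V_2$. Copying from $u$ and from $w$ shows that $\Omega$ contains the vector equal to $A$ on $\mathsf V_1$ and to $-A$ on $\mathsf V_2$. So at some time $\min_{\mathsf V_1}x_i(k)>\max_{\mathsf V_2}x_i(k)$. From then on, positive moves take convex combinations within a group, while negative moves push $\mathsf V_1$ up and $\mathsf V_2$ down. Hence this minimum never decreases and this maximum never increases. They tend to $A$ and $-A$ along a subsequence, and therefore along the whole sequence. \hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:weak}.} The components of $\Gp$ are the groups. Copy from $u$, from $w$, and from one node of each remaining group. In each remaining group whose common value exceeds $-A$, let every node flee from $w$. Thus $\Omega$ meets the finite set $\mathcal Z$ of vectors in $\{-A,A\}^n$ that are constant on groups and take both values.

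Each $z^*\in\mathcal Z$ is fixed by every move. Since $\mathsf G$ is complete, each node $i$ has an enemy whose value in $z^*$ is $-z_i^*$. Let $T$ be the composition of the $n$ one-sided moves in which each node reacts to such an enemy. Choose $\varepsilon>0$ with $\varepsilon\le2\beta(A-\varepsilon)$. If all coordinates of $x$ are within $\varepsilon$ of those of $z^*$, then each of these moves sends its node $i$ exactly to $z_i^*$, so $Tx=z^*$. Apply Lemma~\ref{lem:step}(i) with $B=\{z^*\}$, for each $z^*\in\mathcal Z$. Almost surely, if $z^*\in\Omega$, then the trajectory reaches $z^*$, and it stays there. \hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:osc}.} Since $\Gp$ is connected, copying $z_u$ gives $A\one\in\Omega$. Copying $z_w$ instead gives $-A\one\in\Omega$. \hfill$\square$

\begin{thebibliography}{99}\small

\bibitem{chaos} M. Barnsley and A. Vince. The chaos game on a general iterated function system. arXiv:1005.0322, 2010.

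\bibitem{bl} P. Bougerol and J. Lacroix. {\it Products of Random Matrices with Applications to Schr\"odinger Operators}. Birkh\"auser, 1985.

\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms. {\it IEEE Trans. Inform. Theory} 52(6):2508--2530, 2006.

\bibitem{boomerang} P. Cisneros-Velarde, K. S. Chan and F. Bullo. Polarization and fluctuations in signed social networks. arXiv:1902.00658, 2019.

\bibitem{degroot} M. H. DeGroot. Reaching a consensus. {\it J. Amer. Statist. Assoc.} 69(345):118--121, 1974.

\bibitem{durrett} R. Durrett. {\it Probability: Theory and Examples}, 4th edition. Cambridge University Press, 2010.

\bibitem{mt} S. P. Meyn and R. L. Tweedie. {\it Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{survey} G. Shi, C. Altafini and J. S. Baras. Dynamics over signed networks. {\it SIAM Review} 61(2):229--257, 2019.

\bibitem{source} G. Shi, A. Proutiere, M. Johansson, J. S. Baras and K. H. Johansson. The evolution of beliefs over signed social networks. {\it Operations Research} 64(3):585--604, 2016. Statement numbers refer to arXiv:1307.0539.

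\bibitem{flip} G. Shi, A. Proutiere, M. Johansson, J. S. Baras and K. H. Johansson. Emergent behaviors over signed random dynamical networks: state-flipping model. {\it IEEE Trans. Control Netw. Syst.} 2(2), 2015. arXiv:1411.0074.

\bibitem{relflip} G. Shi, A. Proutiere, M. Johansson, J. S. Baras and K. H. Johansson. Emergent behaviors over signed random dynamical networks: relative-state-flipping model. arXiv:1412.1990, 2014.

\bibitem{cdc} G. Shi, A. Proutiere, M. Johansson and K. H. Johansson. Randomized consensus with attractive and repulsive links. arXiv:1309.2574, 2013.

\bibitem{tsj} A. Tahbaz-Salehi and A. Jadbabaie. A necessary and sufficient condition for consensus over random networks. {\it IEEE Trans. Automat. Control} 53(3):791--795, 2008.

\end{thebibliography}
\end{document}
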